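\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\one}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hl}{\hat\ell}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\begin{document}

\title{Network Utility Maximization with Unknown Monotone Utilities: Optimal Regret Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

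\begin{abstract}
We study Network Utility Maximization (NUM) when all that is known about the utilities is that more resource never hurts. Utilities may be discontinuous and non-concave, every allocation must be feasible, and the operator sees one noisy utility value per agent in each round. For a divisible resource this problem is known to have linear worst-case regret. We show that linear regret is exceptional, and we determine the optimal rates. For $K$ agents with $N$ resource levels each and an arbitrary feasible set, the minimax regret over $T$ rounds is $\Theta(KT^{2/3}\log^{1/3}N)$ for large $N$ with $\sqrt T\le N\le e^T$, whether the utilities are fixed or vary arbitrarily with time. Under a margin condition with constant $\kappa$, it is the smaller of this and $\Theta(K\kappa^{1/5}T^{3/5}\log^{2/5}N)$. One algorithm attains both rates without knowing $\kappa$. The margin condition holds for every utility shape and almost every vector of mean rewards. Consequently, with a divisible resource, the regret against the exact optimum is $O(T^{3/5}\log^{2/5}T)$ for all monotone shapes and almost all mean rewards and capacities. With $d$ types of resource the exponent is $(2d+1)/(2d+3)$, and we prove that it cannot be improved for any $d$.
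\end{abstract}

\section{Introduction}
\label{sec:intro}

Network Utility Maximization (NUM) asks how an operator should share limited resources among $K$ agents. Following Kelly \cite{kelly}, the problem is written as
\[
\underset{\bx}{\text{maximize}}\ \ \sum_{i=1}^K f_i(x_i)\qquad\text{subject to}\ \ \bx\in\A,
\]
where $x_i$ is the resource given to agent $i$, $f_i$ is its utility, and $\A$ is the set of allocations that the network supports. The basic example is a single link of capacity $C$, for which $\A=\{\bx\ge0:\sum_ix_i\le C\}$.

An operator rarely knows the $f_i$. Verma and Hanawal \cite{vh} proposed to learn them from the noisy utilities that the agents obtain, and to measure performance by regret. Because arbitrary utilities cannot always be learned, they considered thresholds, $f_i(x)=\mu_i\one{x\ge\theta_i}$. Bachoc et al.\ \cite[Theorem 5]{bachoc} later made the obstacle precise: with unknown non-decreasing curves and only two agents, every policy has linear worst-case regret.

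Any particular form of utility is hard to justify, however. A video codec produces a staircase, fading turns a threshold into a curve of unknown form, and mixed traffic combines elastic and inelastic parts. What these examples share is monotonicity. In this paper we find out how well an operator can do when it assumes nothing else.

Write $f_i=\mu_ig_i$, where $\mu_i$ is a mean reward as in \cite{vh}, and the threshold indicator is replaced by an arbitrary monotone \emph{shape} $g_i$ with values in $[0,1]$. We give a policy that knows only the feasible set and whose regret is
\[
O\big(T^{3/5}\log^{2/5}T\big)\qquad\text{for \emph{all} shapes and \emph{almost all} }(\bmu,C).
\]
The exponent $3/5$ is optimal. It is smaller than the exponent $2/3$ of the existing worst-case guarantee for Lipschitz utilities \cite{zuo}, although we do not assume continuity.

The policy rests on an estimator whose variance does not depend on how finely the resource is divided. It groups resource levels by their quantile under the operator's current randomized allocation, and it credits each group with the utility observed in the next higher group. Monotonicity makes this estimate optimistic. The price of the optimism can be observed, so the operator refines the groups only when that price becomes too high. Our contributions are the following.
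\begin{itemize}
\item In Section \ref{sec:setting}, we extend the online NUM model of \cite{vh} to monotone utilities and general feasible sets, and we state a margin condition.
\item In Section \ref{sec:finite}, we treat finitely many resource levels. We give an algorithm, ONUM-QW, whose regret depends only logarithmically on the number of levels. A lower bound matches it up to a universal constant, simultaneously in the horizon, the number of agents, the number of levels and the margin constant (Corollary \ref{cor:upper} and Theorem \ref{thm:lowerfinite}).
\item In Section \ref{sec:divisible}, we treat $d$ divisible resources. We show that almost every instance has a margin, and that the best regret exponent attainable almost everywhere is exactly $(2d+1)/(2d+3)$ (Theorems \ref{thm:divisible} and \ref{thm:lowerdivisible}).
\end{itemize}

\subsection{Related Work}
Most work on learning to allocate a resource restricts the form of the utilities. Thresholds are studied in \cite{vh,csb}, capped linear curves in \cite{lcs}, parametric random thresholds in \cite{montanari}, and concave utilities in \cite{fu}. Bachoc et al.\ \cite{bachoc} allow general monotone shapes and obtain regret $\tilde O(K\sqrt T)$, but their learner knows the shapes.

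Zuo and Joe-Wong \cite{zuo} come closest to our setting. They obtain $\tilde O(T^{2/3})$ for one resource and utilities with a known Lipschitz constant, and they ask about optimality and lower bounds. They treat each pair of an agent and a level as an arm of a combinatorial semi-bandit. With $N$ levels per agent, this approach gives regret $O(K\sqrt{NT})$ \cite{abl}, which is vacuous when $N\ge T$. On a uniform grid for $d$ resources it gives the exponent $(d+1)/(d+2)$, provided the optimal value is Lipschitz in the capacity. Monotone curves also occur in problems with a scalar action, such as posted pricing \cite{kl} and piecewise linear rewards \cite{bacchiocchi}. Our exponent is that of a Lipschitz bandit of zooming dimension $d-\frac12$ \cite{ksu}, although our action set has dimension $Kd$ and our rewards need not be continuous.

Several ingredients come from earlier work. Okoroafor et al.\ \cite{okoroafor} bound a monotone function by its values at the quantiles of an exponential-weights distribution. They use this idea to estimate a distribution function on $N$ points from $O(\varepsilon^{-3}\log N)$ threshold queries, extending noisy binary search \cite{karp}. Our estimator builds on that idea. Their queries are unconstrained and incur no regret, whereas ours are coupled across agents and must be nearly optimal. The unequal windows and the self-tuning rule below are what yield the rate $T^{3/5}$. The entropic update is standard for semi-bandits \cite{abl}. Our margin condition is a Bernstein condition, and we use it through a self-bounding argument as in \cite{koolen,weiluo}. Quadratic growth for generic linear objectives is a known consequence of Alexandrov's theorem; see \cite{bolte} for results of this kind. We prove the quantitative version that we need.

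\section{Problem Setting}
\label{sec:setting}

Let $[K]=\{1,\dots,K\}$. Agent $i\in[K]$ has a partially ordered set $\X_i$ of resource \emph{levels}. The feasible allocations form a nonempty set $\A\subseteq\X_1\times\dots\times\X_K$. The operator, also called the learner, knows these sets. A level can be an amount of bandwidth or a vector of several resources. It can also be a known function of a joint decision, such as the signal-to-interference ratio produced by a power vector.

In round $t$ the learner selects $\bX_t\in\A$ and observes a reward $Y_{t,i}\in[0,1]$ for each agent. Given the past and $\bX_t$, the mean of $Y_{t,i}$ is $f_{t,i}(X_{t,i})$. The rewards of different agents may be dependent. The utilities $f_{t,i}:\X_i\to[0,1]$ are unknown, fixed before play starts, and monotone: $y\le y'$ implies $f_{t,i}(y)\le f_{t,i}(y')$. The regret over $T$ rounds is
\[
\Reg_T=\sup_{\bx\in\A}\sum_{t=1}^T\sum_{i=1}^Kf_{t,i}(x_i)-\E\sum_{t=1}^T\sum_{i=1}^KY_{t,i}.
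\]
An instance is \emph{stationary} if $f_{t,i}=f_i$ for all $t$. We then write $V=\sup_{\bx\in\A}\sum_if_i(x_i)$ and $\Delta(\bx)=V-\sum_if_i(x_i)$, so that $\Reg_T=\E\sum_t\Delta(\bX_t)$. Logarithms are natural, and implied constants are universal unless we say otherwise.

\subsection{Margin}
Very different allocations can be nearly optimal, for instance when the utilities have flat parts. What matters for learning is whether such allocations give each agent nearly the same utility.

\begin{defi}[Margin]
\label{def:margin}
A stationary instance has \emph{margin constant} $\kappa\in[1,\infty)$ if there are $c_1,\dots,c_K\in[0,1]$ such that
\[
\sum_{i=1}^K\big(f_i(x_i)-c_i\big)^2\le\kappa\,\Delta(\bx)\qquad\text{for all }\bx\in\A.
\]
By convention, every instance has margin constant $\infty$.
\end{defi}

Our algorithms are given neither $\kappa$ nor the $c_i$.

\section{Finitely Many Resource Levels}
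\label{sec:finite}

In this section each $\X_i$ has at most $N$ elements, where $N\ge3$, and is partitioned into at most $H$ chains (totally ordered subsets). For a single resource, $H=1$. The feasible set is arbitrary. We discard any level that occurs in no feasible allocation. Put
\[
\Lambda=H\log N,\qquad \Gamma(\kappa)=K\min\big\{T^{2/3}\Lambda^{1/3},\ \kappa^{1/5}T^{3/5}\Lambda^{2/5}\big\}.
\]
We will show that $\Gamma(\kappa)$ is the order of the minimax regret.

\subsection{Quantile Windows}
Fix an integer $m\ge1$. For $k=0,\dots,2m$ let
\[
a_k=\min\{k,2m+1-k\},\qquad w_k=\frac{a_k^2}{W},\qquad\text{where } W=\sum_{k=1}^{2m}a_k^2\ge\frac{2m^3}{3}.
\]
Cut $(0,1]$, from left to right, into \emph{windows} $I_1,\dots,I_{2m}$ of lengths $w_1,\dots,w_{2m}$, and let $I_0=\emptyset$. Define $\beta_k=1-w_{k-1}/w_k$ for $k\ge1$. Since $|a_k-a_{k-1}|\le1$ and $a_k\ge1$,
\begin{equation}
\label{eq:beta}
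w_{k-1}/w_k\le4,\qquad -3\le\beta_k\le1,\qquad|\beta_k|\le3/a_k.
\end{equation}

Consider one agent, with monotone utility $f$. Suppose that its level $X$ is drawn from a strictly positive distribution $p$, and that its reward is $Y$. For each chain $S$, cut $(0,1]$ into intervals $J_y$, $y\in S$, arranged in increasing order of $y$, with lengths $|J_y|=p(y)/p(S)$. Using fresh randomness, draw $U$ uniformly from $J_X$, and let $j$ be the index for which $U\in I_j$. We estimate the loss $1-f(y)$ of each level, and record a correction $B$, by
\begin{equation}
\label{eq:est}
\hl(y)=(1-Y)\,\frac{|J_y\cap I_{j-1}|}{p(y)\,w_j}\,\one{y\text{ is in the chain of }X},\qquad B=(1-Y)\beta_j.
\end{equation}
Thus a loss observed in one window is charged to the levels in the window below it. We write $\ip{p}{\ell}=\sum_yp(y)\ell(y)$.

\begin{lem}
\label{lem:est}
The estimator \eqref{eq:est} satisfies:
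\begin{enumerate}
\item[(a)] $\E\,\hl(y)\le1-f(y)$ for every level $y$;
\item[(b)] $1-Y=\ip{p}{\hl}+B$, and $-3\le B\le1$;
\item[(c)] $\E\ip{p}{\hl^2}\le8mH$;
\item[(d)] $\E B\le\frac6m\sqrt{\E(f(X)-c)^2}+\frac2{m^3}$ for every $c\in[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
Given $X\in S$, the variable $U$ is uniform on $(0,1]$. So the event $E_{S,k}=\{X\in S,\ j=k\}$ has probability $p(S)w_k$. Also, $\E[Y\mid X,U]=f(X)$.

(a) Let $y\in S$, and suppose that $J_y$ meets $I_{k-1}$. On $E_{S,k}$ the point $U\in J_X$ lies to the right of a point of $J_y$. Hence $X\ge y$ and $1-f(X)\le1-f(y)$. It follows that
\[
\E\,\hl(y)\le(1-f(y))\frac{p(S)}{p(y)}\sum_k|J_y\cap I_{k-1}|\le1-f(y).
\]

(b) The intervals $J_y$ of a chain partition $(0,1]$, so $\ip{p}{\hl}=(1-Y)w_{j-1}/w_j$. The bounds on $B$ follow from \eqref{eq:beta}.

(c) On $E_{S,k}$, the bound $|J_y\cap I_{k-1}|\le p(y)/p(S)$ gives $\ip{p}{\hl^2}\le w_{k-1}/(p(S)w_k^2)$. The expectation is therefore at most $H\sum_kw_{k-1}/w_k\le8mH$.

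(d) The sum $\E\beta_j=\sum_k(w_k-w_{k-1})$ telescopes to $1/W\le2/m^3$. By \eqref{eq:beta}, $\E\beta_j^2\le18m/W\le27/m^2$. Now write $\E B=\E[(c-f(X))\beta_j]+(1-c)\E\beta_j$ and apply the Cauchy--Schwarz inequality.
\end{proof}

None of these bounds involves the number of levels. Part (d) is the reason for using unequal windows. Equal windows can have bias of order $1/m$ even when $f$ is constant, and this would rule out the rate $T^{3/5}$ in our analysis.

\subsection{Algorithm ONUM-QW}
Let $\mathcal P$ be the set of tuples $\boldsymbol p=(p_1,\dots,p_K)$ that are the marginals of some distribution on $\A$. This polytope contains a strictly positive point. Online NUM with Quantile Windows (ONUM-QW) is given in Algorithm \ref{alg:qw}. It uses the parameters
\[
\rho_m=K\sqrt{mT\Lambda},\qquad\eta_m=\frac{K\log N}{2\rho_m}.
\]

\begin{algorithm}[H]
\caption{\bf ONUM-QW}
\label{alg:qw}
\begin{algorithmic}[1]
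\STATE \textbf{Input:} $\A$, the chains of each agent, $T$
\STATE Set $m=1$, $b=0$, and $L_i(y)=0$ for all $i,y$
\FOR{$t=1,\dots,T$}
\STATE Let $\boldsymbol p_t$ minimize $\sum_{i,y}p_i(y)\big(\eta_mL_i(y)+\log p_i(y)\big)$ over $\mathcal P$
\STATE Draw $\bX_t\in\A$ with marginals $\boldsymbol p_t$, and observe $Y_{t,1},\dots,Y_{t,K}$
\STATE For each $i$, compute $\hl_{t,i}$ and $B_{t,i}$ from $(m,p_{t,i},X_{t,i},Y_{t,i})$ by \eqref{eq:est}
\STATE Set $L_i=L_i+\hl_{t,i}$ for each $i$, and $b=b+\sum_iB_{t,i}$
\STATE If $b>\rho_m$, then double $m$ and reset $b$ and all $L_i$ to zero
\ENDFOR
\end{algorithmic}
\end{algorithm}

The minimizer in line 4 is strictly positive, because $u\log u$ has slope $-\infty$ at zero. Every allocation is feasible (line 5). The variable $b$ accumulates the observed price of optimism (line 7). When it exceeds $\rho_m$, the algorithm starts again with twice as many windows (line 8). We call the rounds that share a value of $m$ a \emph{phase}.

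For a single link with $N-1$ units of resource, allocations are paths in a layered graph with $O(KN^2)$ edges. Line 4 is then a convex program over unit flows in this graph, and line 5 samples a path from the flow. For general $\A$ we make no claim about running time, as even the offline problem includes the knapsack problem.

\subsection{Analysis of ONUM-QW}
We use the standard bound for the entropic update. Its proof is included in the Appendix.

\begin{lem}
\label{lem:ftrl}
For every $\bx\in\A$, with $t$ ranging over the phase with parameter $m$,
\[
\sum_{t,i}\big(\ip{p_{t,i}}{\hl_{t,i}}-\hl_{t,i}(x_i)\big)\le\frac{K\log N}{\eta_m}+\frac{\eta_m}{2}\sum_{t,i}\ip{p_{t,i}}{\hl_{t,i}^2}.
\]
\end{lem}

The next theorem bounds the regret by the spread of the utilities that the algorithm actually delivers.

\begin{thm}
\label{thm:main}
Consider any instance, stationary or not. For any $c_1,\dots,c_K\in[0,1]$, let $D=\E\sum_{t,i}(f_{t,i}(X_{t,i})-c_i)^2$. The regret of ONUM-QW satisfies
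\[
\Reg_T=O\big(K^{5/6}T^{1/2}\Lambda^{1/3}D^{1/6}+KT^{4/7}\Lambda^{3/7}\big).
\]
\end{thm}

\begin{proof}
Since $\Reg_T\le KT$, we may assume $T\ge\Lambda$. Let $m_t$ be the parameter used in round $t$, let $B_t=\sum_iB_{t,i}$, and let $\E_t$ denote expectation given the rounds before $t$. Those rounds determine $m_t$ and $\boldsymbol p_t$, so Lemma \ref{lem:est} holds for each agent under $\E_t$.

We first bound the regret in terms of the last phase. The sum of $B_t$ over the phase with parameter $m$ is at most $\rho_m+K\le2\rho_m$, by line 8 and $B_t\le K$. Also $K\log N/\eta_m=2\rho_m$, and the values $\rho_m$ of all phases add up to at most $3.5\rho_{m_T}$. Lemmas \ref{lem:est}(b) and \ref{lem:ftrl} therefore give, for each $\bx\in\A$,
\[
\sum_{t=1}^T\sum_i\big(1-Y_{t,i}-\hl_{t,i}(x_i)\big)\le14\rho_{m_T}+\sum_{t=1}^T\frac{\eta_{m_t}}2\sum_i\ip{p_{t,i}}{\hl_{t,i}^2}.
\]
By Lemma \ref{lem:est}(a), the expectation of the left side is at least the regret against $\bx$. By Lemma \ref{lem:est}(c), the $t$-th summand on the right has conditional mean at most $4\eta_{m_t}Km_tH=2\rho_{m_t}/T$. As $m_t\le m_T$, we get
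\begin{equation}
\label{eq:last}
\Reg_T\le16\,\E\rho_{m_T}.
\end{equation}

It remains to bound $\E\rho_{m_T}$. Define
\[
\Sigma=\sum_{t,i}\sqrt{\E_t(f_{t,i}(X_{t,i})-c_i)^2},\qquad Z=2\max_{t\le T}\Big|\sum_{s\le t}(B_s-\E_sB_s)\Big|.
\]
The Cauchy--Schwarz inequality gives $\E\Sigma\le\sqrt{KTD}$. Since $|B_t|\le3K$, Doob's $L^2$ inequality gives $\E Z\le12K\sqrt T$. If $m_T>1$, the phase with parameter $m=m_T/2$ was ended by line 8. Lemma \ref{lem:est}(d) and the identity $m=\rho_m^2/\rho_1^2$ then imply
\[
\rho_m<\frac{6\Sigma}{m}+\frac{2KT}{m^3}+Z=\frac{6\Sigma\rho_1^2}{\rho_m^2}+\frac{2KT\rho_1^6}{\rho_m^6}+Z.
\]
One of the last three terms exceeds $\rho_m/3$. Hence, whether or not $m_T>1$,
\[
\rho_{m_T}\le\rho_1+\sqrt2\,\Big[(18\Sigma\rho_1^2)^{1/3}+(6KT\rho_1^6)^{1/7}+3Z\Big].
\]
Take expectations, apply Jensen's inequality, and substitute $\rho_1=K\sqrt{T\Lambda}$. The terms $\rho_1$ and $\E Z$ are $O(KT^{4/7}\Lambda^{3/7})$ because $1\le\Lambda\le T$. The theorem now follows from \eqref{eq:last}.
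\end{proof}

\begin{cor}
\label{cor:upper}
(a) On every instance, ONUM-QW has regret $O(KT^{2/3}\Lambda^{1/3})$. On every stationary instance with margin constant $\kappa$, its regret is $O(\Gamma(\kappa))$.

(b) More generally, consider a stationary instance, possibly infinite, with margin constant $\kappa$. Run ONUM-QW on a finite set $\A'\subseteq\A$, with $N$ and $H$ referring to $\A'$, and let $\xi=\min_{\bx\in\A'}\Delta(\bx)$. The regret with respect to $\A$ is $O(\Gamma(\kappa)+T\xi)$.
\end{cor}

\begin{proof}
If $T<\Lambda$, all these bounds follow from $\Reg_T\le KT$. Otherwise $KT^{4/7}\Lambda^{3/7}\le\Gamma(1)$, and the first claim follows from Theorem \ref{thm:main} and $D\le KT$.

The second claim is the case $\A'=\A$ of (b). In (b), the regret $\Reg_T$ with respect to $\A$ exceeds the regret with respect to $\A'$ by $T\xi$, so it is $O(\Gamma(\infty)+T\xi)$. If $\kappa<\infty$, the constants $c_i$ of Definition \ref{def:margin} give $D\le\kappa\Reg_T$. Theorem \ref{thm:main} then shows that $\Reg_T\le u\Reg_T^{1/6}+v$, where $u=O(K^{5/6}T^{1/2}\Lambda^{1/3}\kappa^{1/6})$ and $v=O(\Gamma(1)+T\xi)$. Hence
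\[
\Reg_T\le(2u)^{6/5}+2v=O\big(K\kappa^{1/5}T^{3/5}\Lambda^{2/5}+T\xi\big).\qedhere
\]
\end{proof}

\subsection{Lower Bound}
All our lower bounds use stationary instances with independent Bernoulli rewards. We use the chain rule for the Kullback--Leibler divergence and the inequality $\KL(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(v))\le(u-v)^2/(v(1-v))$.

\begin{thm}
\label{thm:lowerfinite}
Let $K\ge2$, $H\ge1$, $\kappa\in[1,\infty]$, $N\ge\max\{H\sqrt T,2^{39}\}$ and $T\ge\Lambda$. There is a feasible set on which every policy has regret $\Omega(\Gamma(\kappa))$ for some stationary instance with margin constant $\kappa$.
\end{thm}

The hard instance consists of two staircases whose steps cancel everywhere except at one point. Finding that point requires a noisy binary search for a constant fraction of the steps.

\begin{proof}
Let $\tau=T/\Lambda\ge1$, and set
\[
m=\big\lfloor\min\{\tau^{1/3},\kappa^{2/5}\tau^{1/5}\}\big\rfloor,\qquad M=mH,\qquad n=\lfloor N/M\rfloor,\qquad\delta^2=\frac{M\log n}{400T}.
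\]
We have $M\le T^{1/3}H^{2/3}\le N^{2/3}$, so $n\ge2^{13}$ and $\log n\ge\frac14\log N$. Also $\delta^2\le m/(400\tau)$, so $m\delta\le\frac12$ and $2m^2\delta\le\kappa$.

\emph{Two agents.} There are $H$ channels. An allocation selects one channel and divides at most $mn-1$ units of it between the two agents. A level is a channel together with an amount, and each channel is a chain. Write the two amounts as $y$ and $mn-1-y'$, where $0\le y\le y'\le mn-1$.

Cut the positions $0,\dots,mn-1$ of each channel into $m$ blocks of $n$ consecutive positions. In each of the $M$ blocks $k$, draw a uniform position $s_k$. Draw also a uniform block $k^\star$. All these draws are independent. Call a round a \emph{hit} if the selected channel contains $k^\star$ and $y'=s_{k^\star}$. With $k$ ranging over the blocks of the selected channel, the utilities are
\[
f_1=\tfrac14+\delta\,\#\{k:s_k\le y\},\qquad f_2=\tfrac14+\delta\,\#\{k:s_k>y'\}+\delta\,\one{\text{hit}}.
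\]
The last term only replaces the condition $s_{k^\star}>y'$ by $s_{k^\star}\ge y'$. So both utilities are monotone, with values in $[\frac14,\frac14+m\delta]\subseteq[\frac14,\frac34]$. The hit with $y=y'$ has total utility $\frac12+(m+1)\delta$, and every other allocation has at most $\frac12+m\delta$. Taking the $c_i$ to be the utilities at the optimum, Definition \ref{def:margin} holds because $2(m\delta)^2\le\kappa\delta$.

Fix a policy, and consider three joint laws of $(s_k)$, $k^\star$ and the history. The law $\Pp_1$ is the one just described. Under $\Pp_0$ the term $\delta\,\one{\text{hit}}$ is removed. Under $\mathbb Q$ this term is also removed, and the utilities use the first position of block $k^\star$ in place of $s_{k^\star}$. Hits are always defined by $s_{k^\star}$.

Let $Z$ count the times that $y$ lies in block $k^\star$ plus the times that $y'$ does. Under $\Pp_0$ the history is independent of $k^\star$, so $\E_0Z=2T/M$. Only the observations counted by $Z$ have different laws under $\Pp_0$ and $\mathbb Q$. Thus
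\[
\KL(\Pp_0\,\|\,\mathbb Q)\le6\delta^2\cdot2T/M=0.03\log n.
\]
Put $q=\lceil1/(200\delta^2)\rceil$. Let $F$ be the event that there are at least $q$ hits, and let $E=F\cap\{Z\le16T/M\}$. When $Z\le16T/M$, at most $16T/(Mq)$ positions of block $k^\star$ are chosen as $y'$ at least $q$ times. Under $\mathbb Q$, the position $s_{k^\star}$ is uniform in its block given $k^\star$ and the history. Hence
\[
\mathbb Q(E)\le\frac{16T}{Mqn}\le\frac{8\log n}{n}\le n^{-1/2}.
\]
Data processing gives $\Pp_0(E)\log(1/\mathbb Q(E))\le\KL(\Pp_0\,\|\,\mathbb Q)+\log2$. So $\Pp_0(E)\le0.06+\frac2{13}<\frac14$, and Markov's inequality for $Z$ gives $\Pp_0(F)\le\frac38$.

Now stop the history just after the allocation of the $q$-th hit is selected, if that happens. The stopped history and the hidden parameters determine $F$. Their laws under $\Pp_0$ and $\Pp_1$ have divergence at most $6\delta^2(q-1)\le0.03$. Pinsker's inequality gives $\Pp_1(F)\le\frac38+\sqrt{0.015}<\frac12$. Outside $F$ there are at most $q-1\le2T/(M\log n)\le T/2$ hits. The regret, averaged over the hidden parameters, is therefore at least $\delta T/4=\Omega(\sqrt{mT\Lambda})$.

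\emph{General $K$.} Take the product of $\lfloor K/2\rfloor$ such pairs, with independent hidden parameters, and give any remaining agent a constant utility. Both sides of the margin inequality add over pairs, so the margin constant is still $\kappa$. The regret also adds over pairs. A policy for the product yields a policy for any one pair by simulating the others. The average regret is thus $\Omega(K\sqrt{mT\Lambda})=\Omega(\Gamma(\kappa))$.
\end{proof}

\begin{cor}
In the range of Theorem \ref{thm:lowerfinite}, the minimax regret for the worst feasible set is $\Theta(\Gamma(\kappa))$, and ONUM-QW attains it for all $\kappa$ at once. For $\kappa=\infty$, allowing time-varying utilities does not change its order.
\end{cor}

The proof above uses many links. The factor $KT^{2/3}$ is needed even on one link. To show this, and for use in Section \ref{sec:divisible}, we record the standard argument of \cite{auer}. Both of the following statements are proved in the Appendix.

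\begin{lem}
\label{lem:needle}
Let $S_1,\dots,S_A$ be disjoint sets of levels of one agent. Consider Bernoulli instances $0,1,\dots,A$ in which the utility of this agent lies in $[\frac18,\frac78]$. Suppose that instance $a$ differs from instance $0$ only in this utility, only on $S_a$, and by at most $\delta$. Let $Z_a$ be the fraction of the $T$ rounds in which the level of the agent lies in $S_a$. Then every policy satisfies
\[
\frac1A\sum_{a=1}^A\E_aZ_a\le\frac1A+\delta\sqrt{5T/A}.
\]
\end{lem}

\begin{prop}
\label{prop:link}
For $K\ge2$ agents sharing a single link, with $O(T^{1/3})$ levels each, the minimax regret is $\Omega(KT^{2/3})$.
\end{prop}

\section{Divisible Resources}
\label{sec:divisible}

We now let each agent receive a vector of $d$ divisible resources, so $\X_i=\R_+^d$ with the coordinatewise order. The feasible set is $\A=C\B$, where $C>0$ is the capacity. The region $\B\subseteq[0,1]^{Kd}$ is convex, is downward closed, and contains $r\mathbf1$ for some $r>0$, where $\mathbf1$ is the all-ones vector. This covers any system of link-capacity constraints. The model of \cite{vh} has $d=1$, $\B=\{\bx\ge0:\sum_ix_i\le1\}$ and $r=1/K$.

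Fix arbitrary monotone shapes $g_i:\R_+^d\to[0,1]$. For $\bmu\in[0,1]^K$, the instance $(\bmu,C)$ is the stationary instance with utilities $f_i=\mu_ig_i$. Its optimal value is
\[
V(\bmu,C)=\sup_{\bx\in C\B}\sum_i\mu_ig_i(x_i).
\]
We use this formula to define $V$ for all $\bmu\in\R^K$. The function $V$ is convex and continuous in $\bmu$ and non-decreasing in $C$, so it is Borel. Our first result shows that the margin condition excludes almost no instance.

\begin{lem}
\label{lem:generic}
There is a Borel function $\kappa(\bmu,C)\in[1,\infty]$ that is a margin constant of the instance $(\bmu,C)$ and has the following property. For every $C$, if $\mu_1,\dots,\mu_K$ are independent with densities at most $\phi$ on $[0,1]$, then
\[
\E\,\kappa(\bmu,C)^{1/5}=O\big((\phi K\log2K)^{1/5}\big).
\]
In particular, $\kappa(\bmu,C)<\infty$ for almost every $(\bmu,C)$.
\end{lem}

\begin{proof}
We omit $C$ from the notation. Let $e_i$ be the $i$-th unit vector, and define
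\[
\kappa_i=4\sup_{s>0}\frac{V(\bmu+se_i)+V(\bmu-se_i)-2V(\bmu)}{s^2},\qquad\kappa=\max\Big\{1,\sum_i\kappa_i\Big\}.
\]
These functions are Borel, because the supremum may be restricted to rational $s$.

Suppose $\kappa<\infty$. Let $u^\star$ maximize $\ip{\bmu}{u}$ over the closure of $\{(g_i(x_i))_i:\bx\in\A\}$. Take $\bx\in\A$ and put $u=(g_i(x_i))_i$. For every real $s$,
\[
V(\bmu+se_i)+V(\bmu-se_i)\ge\ip{\bmu+se_i}{u}+\ip{\bmu-se_i}{u^\star}=2V(\bmu)-\Delta(\bx)+s(u_i-u_i^\star).
\]
So $s(u_i-u_i^\star)\le\Delta(\bx)+\kappa_is^2/4$ for all $s$, which forces $(u_i-u_i^\star)^2\le\kappa_i\Delta(\bx)$. As $\mu_i\le1$, Definition \ref{def:margin} holds with $c_i=\mu_iu_i^\star$.

Next fix all coordinates of $\bmu$ except $\mu_i$. As a function of $\mu_i$, the value $V$ is convex with slopes in $[0,1]$. Its second derivative is thus a measure $\nu$ of total mass at most one. The second difference in the definition of $\kappa_i$ equals
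\[
\int(s-|z-\mu_i|)_+\,\nu(dz)\le s\,\nu\big((\mu_i-s,\mu_i+s)\big).
\]
Hence every $\mu_i$ with $\kappa_i>\lambda$ lies in an open interval $I$ with $|I|<8\nu(I)/\lambda$. Any compact set of such points has a minimal finite cover by these intervals, and a minimal cover contains no point more than twice. The set of such $\mu_i$ therefore has measure at most $16/\lambda$, and $\Pp(\kappa_i>\lambda)\le16\phi/\lambda$.

For $q\in[\frac12,1)$, this tail bound gives $\E\kappa_i^q\le(16\phi)^q/(1-q)$. Subadditivity of $u\mapsto u^q$ and Jensen's inequality yield
\[
\E\Big(\sum_i\kappa_i\Big)^{1/5}\le(16\phi)^{1/5}\Big(\frac{K}{1-q}\Big)^{1/(5q)}.
\]
Choose $1-q=1/(2+\log K)$. Then $(K/(1-q))^{1/q}\le e^2K(2+\log K)$, and the bound follows because $\phi\ge1$. The last claim follows by Fubini's theorem.
\end{proof}

\subsection{Algorithm ONUM-DR}
For $\gamma\in(0,\frac12]$, let $\A_\gamma$ consist of the allocations in $C\B$ whose coordinates are all multiples of $\gamma rC$. A coordinate takes at most $2/(r\gamma)$ values. We use the lines parallel to the first axis as chains, so for $\A_\gamma$ we may take
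\begin{equation}
\label{eq:lambda}
\Lambda=d\,\big(2/(r\gamma)\big)^{d-1}\log\big(2/(r\gamma)\big).
\end{equation}

\begin{lem}
\label{lem:round}
Every $\bx\in(1-\gamma)C\B$ is dominated coordinatewise by an element of $\A_\gamma$.
\end{lem}

\begin{proof}
By convexity, $\bx+\gamma rC\mathbf1\in C\B$. Rounding $\bx$ up to the grid gives a point below this one, and that point is feasible because $\B$ is downward closed.
\end{proof}

For $d=1$, Corollary \ref{cor:upper} already gives a guarantee that holds for all monotone utilities, even time-varying ones. Against the best allocation of capacity $(1-\gamma)C$, ONUM-QW on $\A_\gamma$ has regret $O(KT^{2/3}\log^{1/3}(2/(r\gamma)))$. As in the binary search of \cite{vh}, the slack $\gamma$ enters only through its logarithm.

To compete with the exact optimum, we let $\gamma$ decrease with time. Put
\[
\alpha=\frac{2d+1}{2d+3}.
\]
Online NUM with Divisible Resources (ONUM-DR) is given in Algorithm \ref{alg:dr}. It needs neither the horizon nor any parameter of the utilities.

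\begin{algorithm}[H]
\caption{\bf ONUM-DR}
\label{alg:dr}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\B$, $r$, $C$
\FOR{$k=0,1,2,\dots$}
\STATE Set $T_k=2^k$ and $\gamma_k=\frac12T_k^{\alpha-1}$
\STATE Run a fresh copy of ONUM-QW on $\A_{\gamma_k}$ for $T_k$ rounds
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of ONUM-DR}

\begin{thm}
\label{thm:divisible}
For all monotone shapes $g_1,\dots,g_K$, the regret of ONUM-DR has the following properties.
\begin{enumerate}
\item[(a)] For every $\bmu$ and all but countably many $C$, we have $\Reg_T=o(T)$.
\item[(b)] For almost every $(\bmu,C)$, we have $\Reg_T=O(T^\alpha\log^{2/5}T)$, with a constant that depends on the instance.
\item[(c)] If $\mu_1,\dots,\mu_K$ and $\log C$ are independent with densities at most $\phi$, then for every $T$ the average regret is
\[
O\Big(\phi K(K\log2K)^{1/5}\,r^{-2(d-1)/5}\,T^\alpha\log^{2/5}(2T/r)\Big),
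\]
with a constant that depends only on $d$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\xi_k=V(\bmu,C)-V(\bmu,(1-\gamma_k)C)$, and let $\Lambda_k$ be given by \eqref{eq:lambda} with $\gamma=\gamma_k$. By Lemma \ref{lem:round}, the best allocation in $\A_{\gamma_k}$ has gap at most $\xi_k$. Gaps are non-negative, so completing the last run can only increase the regret. Corollary \ref{cor:upper}(b) gives
\begin{equation}
\label{eq:epochs}
\Reg_T=O\bigg(\sum_{k:\,T_k\le T}\Big[K\min\big\{T_k^{2/3}\Lambda_k^{1/3},\ \kappa(\bmu,C)^{1/5}T_k^{3/5}\Lambda_k^{2/5}\big\}+T_k\xi_k\Big]\bigg).
\end{equation}
Since $\frac35+\frac25(d-1)(1-\alpha)=\alpha$, we have, with a constant depending only on $d$,
\begin{equation}
\label{eq:balance}
T_k^{3/5}\Lambda_k^{2/5}=O\big(r^{-2(d-1)/5}\,T_k^\alpha\log^{2/5}(2T_k/r)\big),\qquad T_k\gamma_k=\tfrac12T_k^\alpha.
\end{equation}

(a) We have $\Lambda_k=o(T_k)$, because $(d-1)(1-\alpha)<1$. The monotone function $V(\bmu,\cdot)$ is continuous outside a countable set, and $\xi_k\to0$ at each point of continuity. At such a point the $k$-th term of \eqref{eq:epochs} is $o(T_k)$.

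(b) For each $\bmu$, the monotone function $V(\bmu,\cdot)$ has a finite derivative at almost every $C$. By Fubini's theorem, $\sup_k\xi_k/\gamma_k<\infty$ for almost every $(\bmu,C)$. By Lemma \ref{lem:generic}, $\kappa(\bmu,C)$ is also finite almost everywhere. Substitute \eqref{eq:balance} into \eqref{eq:epochs} and sum the geometric series.

(c) The function $z\mapsto V(\bmu,e^z)$ is non-decreasing with values in $[0,K]$. So $\int_\R[V(\bmu,e^z)-V(\bmu,e^{z-a})]\,dz\le Ka$ for every $a>0$. Taking $a=-\log(1-\gamma_k)\le2\gamma_k$ gives $\E\xi_k\le2\phi K\gamma_k$. Now average \eqref{eq:epochs}, using Lemma \ref{lem:generic} and \eqref{eq:balance}.
\end{proof}

\subsection{Lower Bound}
Theorem \ref{thm:lowerfinite} does not show that Theorem \ref{thm:divisible}(b) is sharp. Its hard instances change with $T$ and could lie in an exceptional set of parameters. We now construct fixed shapes that are hard for almost all parameters in a box.

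\begin{thm}
\label{thm:lowerdivisible}
Let $K=2$ and $d\ge1$, with the constraint $x_1+x_2\le C\mathbf1$. Consider any policy, even one that is given $T$, $\bmu$ and $C$ and depends on them measurably. There are continuous monotone shapes $g_1,g_2$ such that, with Bernoulli rewards,
\[
\limsup_{T\to\infty}\frac{\log\Reg_T}{\log T}\ge\alpha\qquad\text{for almost every }(\bmu,C)\in\mathcal W:=[\tfrac12,1]^2\times[1,2].
\]
\end{thm}

\begin{proof}
Only the values of the shapes on $[0,2]^d$ matter, and we extend them by truncating coordinates at $2$. For a level $y\in[0,2]^d$, use the coordinates
\[
z=\frac1d\sum_{l=1}^dy_l,\qquad v=(y_1-z,\dots,y_{d-1}-z).
\]
Fix $g_2(y)=G(z)$, where $G(z)=1-(1-z)_+^2$. We find $g_1$ by a Baire category argument.

\emph{Step 1: a space of shapes.} Call a $C^2$ function $g$ on $[0,2]^d$ \emph{regular} if its first partial derivatives are positive and the following holds. There are a $C^2$ function $\bar g$ on $[0,2]$ with $\frac18<\bar g'<\frac14$, and a cube $Q\subseteq[-\frac1{64d},\frac1{64d}]^{d-1}$ of positive side length, such that
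\[
\tfrac14\le g(y)\le\bar g(z)<\tfrac34\ \text{ for all }y,\qquad g(y)=\bar g(z)\ \text{ whenever }v\in Q.
\]
For $d=1$ there is no coordinate $v$, the cube $Q$ is a single point, and $g=\bar g$. The function $\frac14+\frac3{16}z$ is regular. Let $\mathcal G$ be the closure of the regular functions in the supremum norm. It is a nonempty complete metric space of continuous monotone shapes.

Give $\mathcal W$ the uniform probability measure. Write $\Reg_T(g,\omega)$ for the regret when $g_1=g$ and $(\bmu,C)=\omega$. Let $\mathcal O_n$ be the set of $g\in\mathcal G$ for which some $T\ge n$ satisfies
\[
\Pp_\omega\big(\Reg_T(g,\omega)>T^{\alpha-1/n}\big)>1-2^{-n}.
\]
Coupling the rewards shows that $|\Reg_T(g,\omega)-\Reg_T(\tilde g,\omega)|=O(T^2\|g-\tilde g\|_\infty)$, so $\mathcal O_n$ is open. We will show that every regular $g$ is a limit of elements of $\mathcal O_n$. Then each $\mathcal O_n$ is dense, Baire's theorem gives a shape $g_1\in\bigcap_n\mathcal O_n$, and the Borel--Cantelli lemma completes the proof. Fix $n$ and a regular $g$. Constants below may depend on $g$ and $d$, but not on $\omega$.

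\emph{Step 2: the unperturbed optimum.} If agent 1 receives a level with coordinate $z$, the total utility is at most
\[
\Phi(z)=\mu_1\bar g(z)+\mu_2G(C-z),\qquad z\in[0,C].
\]
The derivative $\Phi'(z)=\mu_1\bar g'(z)-2\mu_2(1-C+z)_+$ is positive for $z\le\frac1{32}$ and negative for $z\ge C-\frac34$. So $\Phi$ has a maximizer $z^\star\in(\frac1{32},C-\frac34)$, and $\Phi'(z^\star)=0$. With $b=\|\bar g''\|_\infty+2$, it follows that
\begin{equation}
\label{eq:flat}
\Phi(z)\ge\Phi(z^\star)-b(z-z^\star)^2.
\end{equation}

\emph{Step 3: perturbations.} Fix a smooth $\chi:\R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[\frac13,\frac23]$. For a small constant $s>0$ and a large integer $m$, put $h=s/(4bm^2)$ and $\delta=sh$. Pack $Q$ with $\Theta(h^{-(d-1)})$ cubes of side $h$ with disjoint interiors. For a residue $j$ modulo $m$ and a small cube with lowest corner $u$, define
\[
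\theta_j(z)=\sum_{k\equiv j\ (\mathrm{mod}\ m)}\chi(z/h-k),\qquad g^{j,u}(y)=g(y)+\delta\,\theta_j(z)\prod_{l<d}\chi\big((v_l-u_l)/h\big).
\]
The added term is non-negative, is at most $\delta$, and has gradient $O(s)$. So if $s$ is small enough and $m$ is large enough, $g^{j,u}$ is regular, with $\bar g+\delta\theta_j$ in place of $\bar g$ and $u+[h/3,2h/3]^{d-1}$ in place of $Q$. There are $A=\Theta(m^{2d-1})$ pairs $(j,u)$, and the sets $S_{j,u}=\{y:g^{j,u}(y)\ne g(y)\}$ are disjoint.

Fix $(j,u)$ and $\omega$. Since $\theta_j$ has period $mh$, there is a $z$ with $\theta_j(z)=1$ and $|z-z^\star|\le mh$. For large $m$ we have $mh\le\frac1{64}$, and then $z\in[\frac1{64},C-\frac12]$. Let $y$ have this coordinate $z$, with $v$ at the center of the small cube. Each $y_l$ is within $\frac1{64}$ of $z$, so the allocation $(y,C\mathbf1-y)$ is feasible. By \eqref{eq:flat} and $b(mh)^2=\delta/4$, its total utility under $g^{j,u}$ is
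\[
\Phi(z)+\mu_1\delta\ge\Phi(z^\star)+\delta/4.
\]
An allocation with $x_1\notin S_{j,u}$ has total utility at most $\Phi(z^\star)$. Its gap is therefore at least $\delta/4$.

\emph{Step 4: the regret.} Let $T=\lfloor A/(\delta^2\log m)\rfloor=\Theta(m^{2d+3}/\log m)$. Say that $\omega$ is \emph{easy} for $(j,u)$ if, under $g^{j,u}$, the expected fraction of rounds with $x_1\in S_{j,u}$ exceeds $\frac12$. The utilities of agent 1 lie in $[\frac18,\frac34]$, so Lemma \ref{lem:needle} applies, with $g$ defining instance $0$. By that lemma and Markov's inequality, each $\omega$ is easy for at most a fraction
\[
\varepsilon_m=2/A+2\sqrt{5/\log m}
\]
of the pairs. Averaging over $\omega$ gives a pair $(j,u)$ whose easy set has probability at most $\varepsilon_m$. Outside that set,
\[
\Reg_T(g^{j,u},\omega)\ge\delta T/8=\Theta(m^{2d+1}/\log m).
\]
For large $m$ this exceeds $T^{\alpha-1/n}$, and also $T\ge n$ and $\varepsilon_m<2^{-n}$. Hence $g^{j,u}\in\mathcal O_n$. Finally $\|g^{j,u}-g\|_\infty\le\delta\to0$ as $m\to\infty$, as required.
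\end{proof}

\begin{cor}
For $d$ divisible resources, the smallest regret exponent that a policy can guarantee for all monotone shapes and almost all $(\bmu,C)$ is $(2d+1)/(2d+3)$. ONUM-DR attains it on every region $\B$, and it cannot be improved even for two agents sharing one budget of each resource.
\end{cor}

\section{Conclusion and Future Extensions}
\label{sec:conclusion}

Monotonicity is enough for online NUM outside an exceptional set of instances. With finitely many levels, we found the minimax regret up to a universal constant, with and without a margin, and the number of levels enters only logarithmically. With divisible resources, regret is sublinear at all but countably many capacities. The optimal almost-everywhere exponent is $3/5$ for one resource and $(2d+1)/(2d+3)$ for $d$ resources.

Three questions remain. First, Theorem \ref{thm:lowerdivisible} determines only the exponent, so the logarithmic factor and the dependence on $K$ in Theorem \ref{thm:divisible} may not be optimal. Second, on threshold instances our bounds are weaker than the logarithmic bounds of \cite{vh}, which use knowledge of the threshold form. It would be useful to have one policy with both guarantees. Third, we do not know whether the rates of Section \ref{sec:finite} can be attained in time polylogarithmic in $N$, given an oracle for the offline problem.

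\appendix

\noindent\textbf{Proof of Lemma \ref{lem:ftrl}.}
Number the rounds of the phase $1,\dots,n$, and write $\eta=\eta_m$. Define
\[
F_t(\boldsymbol p)=\eta\sum_{s<t}\sum_i\ip{p_i}{\hl_{s,i}}+\sum_{i,y}p_i(y)\log p_i(y),\qquad\Psi_t=\min_{\boldsymbol p\in\mathcal P}F_t(\boldsymbol p).
\]
First-order optimality of $\boldsymbol p_t$ gives $F_t(\boldsymbol p)\ge\Psi_t+\sum_i\KL(p_i\,\|\,p_{t,i})$ on $\mathcal P$. Add $\eta\sum_i\ip{p_i}{\hl_{t,i}}$ to both sides, and minimize the right side over all tuples of distributions. This yields
\[
\Psi_{t+1}-\Psi_t\ge-\sum_i\log\ip{p_{t,i}}{e^{-\eta\hl_{t,i}}}\ge\sum_i\Big(\eta\ip{p_{t,i}}{\hl_{t,i}}-\frac{\eta^2}2\ip{p_{t,i}}{\hl_{t,i}^2}\Big),
\]
where we used $\log u\le u-1$, and $e^{-u}\le1-u+u^2/2$ for $u\ge0$. We have $\Psi_1\ge-K\log N$. Evaluating $F_{n+1}$ at the point mass on $\bx$ gives $\Psi_{n+1}\le\eta\sum_{t,i}\hl_{t,i}(x_i)$. Sum over $t$ and divide by $\eta$.\hfill$\square$

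\medskip
\noindent\textbf{Proof of Lemma \ref{lem:needle}.}
By the chain rule, the laws of the history under instances $0$ and $a$ have divergence at most $10\delta^2T\,\E_0Z_a$. Pinsker's inequality gives $\E_aZ_a\le\E_0Z_a+\delta\sqrt{5T\,\E_0Z_a}$. Average over $a$, and use $\sum_aZ_a\le1$ and the concavity of the square root.\hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:link}.}
Let $k=\lfloor K/2\rfloor$, $m=\lceil T^{1/3}\rceil+1$ and $\delta=1/(10m)$. The levels are $0,\dots,m$ and the capacity is $km$. For $i\in[k]$, draw $s_i$ independently and uniformly from $\{0,\dots,m-1\}$, and set
\[
f_i(y)=\tfrac14+\delta y+\delta\,\one{y=s_i},\qquad f_{k+i}(y)=\tfrac14+\delta y.
\]
Any remaining agent has a constant utility. All these utilities are monotone. The allocation with $x_i=s_i$ and $x_{k+i}=m-s_i$ uses the whole capacity and collects every indicator term. So every feasible $\bx$ has $\Delta(\bx)\ge\delta\,\#\{i\le k:x_i\ne s_i\}$.

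Condition on all hidden values except $s_i$, and apply Lemma \ref{lem:needle} with $A=m$. The expected fraction of rounds with $X_{t,i}=s_i$ is at most $\frac1m+\delta\sqrt{5T/m}\le\frac34$. The average regret is therefore at least $k\delta T/4=\Omega(KT^{2/3})$.\hfill$\square$

\end{document}
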